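# SMOOTHING ANY CONVEX SURROGATE LOSS AT POLYLOGARITHMIC COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-smooth surrogates, such as the Crammer–Singer hinge losses for classification with abstention, can combine linear excess risk bounds with few outputs. Gradient methods, however, prefer smooth losses. There are two general ways to obtain smoothness while keeping an excess risk bound up to an error $\varepsilon$: smoothing the loss in place, and passing to a Fenchel–Young loss. In the worst case, the first needs smoothness constant $\Omega(1/\varepsilon)$ and the second needs $\Omega(1/\sqrt\varepsilon)$ outputs. Is a polynomial price unavoidable? We show that it is not. Every Lipschitz convex loss on the unit ball of $\mathbb R^d$ can be replaced by a convex loss whose number of outputs and smoothness constant are both polynomial in $d+\log(1/\varepsilon)$. After a fixed link is applied, the original excess risk is at most the new excess risk plus $\varepsilon$. The replacement is made label by label, and no constant depends on the number of labels.

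## 1 INTRODUCTION

A convex surrogate should be smooth, use few outputs, and control the target excess risk at a good rate. These goals appear to conflict. Polyhedral surrogates have linear rates, while smooth and locally strongly convex ones have square-root rates (Frongillo & Waggoner, 2021).

Classification with abstention illustrates the conflict. Ramaswamy et al. (2018) obtain a linear rate for $K$ classes from a polyhedral loss with $\lceil\log_2K\rceil$ outputs. Motivated by gradient-based training, Anonymous (2027) calibrates Crammer–Singer (CS) losses generated by smooth binary losses. Yet the maximum in the CS margin keeps those losses non-differentiable for $K\ge3$, and their linear rate is proved only for the hinge version.

One remedy is to smooth the loss in place (Nesterov, 2005), which costs a smoothness constant of order $1/\varepsilon$ for error $\varepsilon$. Another is the convolutional Fenchel–Young loss of Cao et al. (2025). It is smooth and has a linear rate, but it uses a linear encoding of the labels, whose dimension can far exceed that of a non-smooth surrogate. Appendix A discusses further work.

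In this paper, we show that both costs can be made polylogarithmic at once. Our contributions are as follows.

- We prove that each of the two existing routes must pay a power of $1/\varepsilon$ (Proposition 3.1).
- We smooth every Lipschitz convex loss with $d$ outputs, using $\mathrm{poly}(d,\log(1/\varepsilon))$ outputs and a smoothness constant of the same order (Theorem 3.2). The loss need not be polyhedral.
- We deduce that any excess risk rate $\Gamma(t)$ of such a loss becomes the rate $\Gamma(t+\varepsilon)$ of a smooth loss, and we apply this to abstention (Section 6).

## 2 PROBLEM SETUP

Let $p(\boldsymbol x,y)$ be a distribution with a finite label space, and let $\boldsymbol\eta$ be the class probability vector at $\boldsymbol x$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\mathbb B^d$ for the closed unit ball. Let $\mathcal F$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$.

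A base loss assigns some $f_y\in\mathcal F$ to each label. Its pointwise risk and pointwise excess risk are
$$W(v;\boldsymbol\eta)=\sum_y\eta_yf_y(v),\qquad \Delta W(v;\boldsymbol\eta)=W(v;\boldsymbol\eta)-\min_{v'\in\mathbb B^d}W(v';\boldsymbol\eta).$$
For losses $\tilde f_y:\mathbb R^D\to\mathbb R$, define $\widetilde W$ and $\Delta\widetilde W$ in the same way, with the infimum taken over all of $\mathbb R^D$.

**Definition 2.1.** A *$(D,\beta,\varepsilon)$-lift* consists of convex losses $\tilde f_y:\mathbb R^D\to\mathbb R$ with $\beta$-Lipschitz gradients and a link $\psi:\mathbb R^D\to\mathbb B^d$. For every $\boldsymbol\eta$, we require that $\widetilde W(\cdot;\boldsymbol\eta)$ has a global minimizer in $\mathbb B^D$ and that
$$\Delta W(\psi(u);\boldsymbol\eta)\le\Delta\widetilde W(u;\boldsymbol\eta)+\varepsilon\quad\text{for all }u\in\mathbb R^D.\tag{1}$$

The unit radius and the coefficient one in (1) prevent $\beta$ from being reduced by rescaling.

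## 3 SMOOTHNESS AND THE NUMBER OF OUTPUTS

We begin with the limits of the existing routes.

**Proposition 3.1.** *Let $f_y(v)=|v-y|$ and $\varepsilon<1/4$.*

*(a) There is a finite label set in $\mathbb B^d$ for which every $(D,\beta,\varepsilon)$-lift has $\beta\ge\varepsilon\big((4\varepsilon)^{-d/D}-1\big)^2$. In particular, $D=d$ forces $\beta=\Omega(1/\varepsilon)$ as $\varepsilon\to0$.*

*(b) Let $d=1$, with $D+2$ equally spaced labels from $-1$ to $1$. If losses of the Fenchel–Young form $\tilde f_y(u)=g(u)+\langle a_y,u\rangle+b_y$ on $\mathbb R^D$ satisfy (1), then $D+2\ge(2\varepsilon)^{-1/2}$.*

Appendix B.1 contains the proof. Our main result improves exponentially on both routes. From now on, $0<\varepsilon\le1/3$ and $\Lambda=d+\log(1/\varepsilon)$.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For every $d$ and $\varepsilon$, there are $D,\beta\le\Lambda^C$, a continuous link $\psi$, and a map $f\mapsto\tilde f$ on $\mathcal F$ such that $((\tilde f_y)_y,\psi)$ is a $(D,\beta,\varepsilon)$-lift of every base loss $(f_y)_y$. If $f\ge0$, then $\tilde f\ge0$.*

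The proof is completed in Appendix D.2. We describe a minimizer by a chain of Gaussians of decreasing temperature. Each Gaussian is recorded in the coordinates of a coarser one, which magnifies fine kinks to a moderate scale. This change of coordinates is nonlinear and threatens convexity. We repair it by moving curvature between labels, using corrections that cancel at the Bayes-optimal score.

## 4 CONSTRUCTION OF THE SMOOTH LOSSES

We write $a\lesssim b$ for $a\le\Lambda^Cb$, where $C$ is an absolute constant that may change between occurrences. A positive parameter is *moderate* if it and its reciprocal are $\lesssim1$. All parameters depend only on $d$ and $\varepsilon$.

### 4.1 Gaussian Chains

For $f\in\mathcal F$ and a temperature $\theta\ge0$, put
$$f_\theta(v)=f(v)+(|v|-1)_++\tfrac\theta2|v|^2.$$
The function $f_0$ is 2-Lipschitz. Its global minimum is attained in $\mathbb B^d$ and equals $\min_{\mathbb B^d}f$.

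Let $X=(\mu,A)$, where $A$ is lower triangular with positive diagonal. Set $Y_X=\mu+AZ$ for a standard Gaussian $Z$, and define
$$G_\theta(X)=\mathbb Ef_\theta(Y_X)-\theta\log\det A-\tfrac{\theta d}2=\mathbb Ef_0(Y_X)+\theta\,\Omega(X).$$
Here $\Omega(X)\ge0$ is the Kullback–Leibler divergence of $Y_X$ from $Z$. For $\theta>0$, the function $G_\theta$ is strictly convex and has a unique minimizer.

Identify $X$ with the matrix $\begin{pmatrix}1&0\\\mu&A\end{pmatrix}$. These matrices form a group. We write
$$X^{-1}X'=I+\Delta,\qquad\Delta=(a,M)=\big(A^{-1}(\mu'-\mu),\,A^{-1}A'-I\big).$$
Let $\operatorname{dist}$ be the left-invariant Riemannian distance induced by the Frobenius norm at $I$. If either $\operatorname{dist}(X,X')$ or $|\Delta|$ is at most $1/4$, they agree within a factor of two.

The statistics of $f$ at $(\theta,X)$ are
$$\gamma=\mathbb E\nabla f_\theta(Y_X),\quad H=A^\top\mathbb E[\nabla f_\theta(Y_X)Z^\top],\quad H^\circ=H-\theta I,\quad w=\theta+\operatorname{tr}H.$$
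They are affine in $f$. Gaussian integration by parts gives $H=A^\top(\nabla_\mu^2G_\theta)A\succeq0$. The Bregman divergence of $G_\theta$ is
$$B(X,X')=G_\theta(X')-G_\theta(X)-\langle\gamma,\mu'-\mu\rangle-\langle H^\circ,M\rangle\ge0.$$
Set $\theta_*=(\varepsilon/(20d))^2$ and
$$\mathcal K=\{X:\ |\mu|\le2\sqrt d,\ \|A\|\le1,\ \|A^{-1}\|\le3/\theta_*\}.$$

The first proposition gives every label a share of curvature, up to a term linear in $H^\circ$.

**Proposition 4.1.** *There are moderate $\sigma,r_1\le1/4$ and a matrix-valued quadratic form $\Xi$ with coefficients $\lesssim1$ such that, for all $f\in\mathcal F$, $\theta\ge\theta_*$, $X\in\mathcal K$ and $|\Delta|\le r_1$,*
$$\tfrac12B(X,X')\ge\langle H^\circ,\Xi(\Delta)\rangle+\sigma\theta|\Delta|^2.$$

The second provides local coordinate systems with little overlap.

**Proposition 4.2.** *There are a moderate $r\le r_1/16$, finitely many colored sets $Q$ with centers $X_Q\in Q$, and a partition of unity $(\alpha_Q)$ on $\mathcal K$ such that:*

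1. *the number of colors and the logarithm of the number of sets are $\lesssim1$;*
2. *each set has diameter at most $r_1/2$, and sets of the same color are disjoint;*
3. *if $\alpha_Q(X)>0$ and $\operatorname{dist}(X,X')\le2r$, then $X'\in Q$;*
4. *$\sum_Q|\alpha_Q(X)-\alpha_Q(X')|\lesssim\operatorname{dist}(X,X')$.*

For a step size $t\in(0,1)$, let $\theta_k=\theta_*(1+t)^{n-k}$ for $0\le k\le n$, where $n$ is the least integer with $\theta_1\ge1/t$. The *chain* $\mathbf X(f)=(X_0,\dots,X_n)$ consists of $X_0=I$ and the minimizers $X_k$ of $G_{\theta_k}$ for $k\ge1$.

**Proposition 4.3.** *For a suitable moderate $t$, the length $n$ is moderate and every chain satisfies*
$$X_k\in\mathcal K,\qquad\operatorname{dist}(X_{k-1},X_k)\le r/2,\qquad|X_k^{-1}X_l|\lesssim1+\theta_l/\theta_k.\tag{2}$$
*Along its own chain, $f$ has $\gamma=0$ and $H^\circ=0$ at every level $k\ge1$.*

These three propositions are proved in Appendices B.2–B.4.

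### 4.2 The Lifted Scores

Two parameters remain, an integer $m\ge1$ and a number $\nu>0$. Put $\rho=(1+t)^{-m}$. Constants hidden in $\lesssim$ never depend on $\rho$ or $\nu$. The symbol $\lesssim_\rho$ also allows a fixed power of $1/\rho$.

Choose unit vectors $q_Q$ that are orthogonal for different colors and satisfy $|\langle q_Q,q_{Q'}\rangle|\le\nu$ for $Q\ne Q'$. Random sign vectors, with one coordinate block per color, achieve this in dimension $\lesssim\nu^{-2}$.

For $0\le b\le n$, let $\Phi_{b,Q}(\mathbf X)$ list the entries of $X_Q^{-1}X_l$ for all $l\ge b$, together with the pairwise products of the entries of $X_Q^{-1}X_b$. The list includes the constant 1. The lifted score of a chain is $u(\mathbf X)=(u_0,\dots,u_n)$, where
$$u_b=\sum_{Q\ni X_b}q_Q\otimes\Phi_{b,Q}(\mathbf X).$$
By (2), $|\Phi_{b,Q}(\mathbf X)|\lesssim1$ whenever $X_b\in Q$. Hence $|u(\mathbf X)|\lesssim1$, and the dimension is $D\lesssim\nu^{-2}$.

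### 4.3 Values and Gradients

Fix $f\in\mathcal F$ and any chain $\mathbf X$, not necessarily that of $f$. A subscript $k\ge1$ refers to the statistics of $f$ at $(\theta_k,X_k)$. With $\gamma_0=0$, define
$$\delta_k=\gamma_k-\gamma_{k-1},\qquad V_k=\sum_{l\ge k}w_l,\qquad\omega_{kl}=\min\{\theta_k/\theta_l,\ \rho^{-3}\},$$
$$s_k=\frac\sigma{n(d+1)}\sum_{l\ge k}\omega_{kl}w_l,\qquad\bar s_k=\frac\sigma n\sum_{l\ge k}\omega_{kl}\theta_l\le\sigma\theta_k.$$
Note that $V_k\lesssim s_k$. Since $w_l=(d+1)\theta_l+\operatorname{tr}H_l^\circ$, the difference $s_k-\bar s_k$ is linear in the matrices $H_l^\circ$.

For a variable chain $\mathbf X'$, write $X_k^{-1}X_k'=I+\Delta_k$ with $\Delta_k=(a_k,M_k)$, and set
$$P_k(\mathbf X')=\Big\langle\delta_k,\sum_{l\ge k}(\mu_l'-\mu_k)\Big\rangle+\langle H_k^\circ,M_k\rangle,$$
$$U_k(\mathbf X')=\langle H_k^\circ,\Xi(\Delta_k)\rangle+(\bar s_k-s_k)|\Delta_k|^2.$$
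The terms $P_k$ encode first derivatives. The terms $U_k$ move curvature between labels.

Level $k$ is read in the coordinates of the coarser level $b(k)=m\max\{0,\lceil k/m\rceil-2\}$. With $U_0=0$, let
$$\Pi_b=U_b+\sum_{k:\,b(k)=b}P_k.$$
For every $Q$, the polynomial $\Pi_b$ is a linear combination of the coordinates of $\Phi_{b,Q}$. Let $\pi_{b,Q}$ be its coefficient vector of least norm, which depends linearly on $\Pi_b$. We prescribe the value and gradient
$$\ell_f(\mathbf X)=\sum_{k=1}^nG_{\theta_k}(X_k),\qquad\xi_f(\mathbf X)=\Big(\sum_Q\alpha_Q(X_b)\,q_Q\otimes\pi_{b,Q}\Big)_{b=0}^n.$$
For a fixed chain, both are affine in $f$. By Proposition 4.3,
$$\xi_f(\mathbf X(f))=0.\tag{3}$$

## 5 AN INTERPOLATION CONDITION FOR OUR LOSSES

The prescribed data fit a smooth convex function because of the following inequality.

**Theorem 5.1.** *There are moderate $\rho$, $\nu$ and $\beta_0$ such that, for every $f\in\mathcal F$ and all chains $\mathbf X,\mathbf X'$,*
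$$\ell_f(\mathbf X')-\ell_f(\mathbf X)-\langle\xi_f(\mathbf X),u(\mathbf X')-u(\mathbf X)\rangle\ge\frac{|\xi_f(\mathbf X')-\xi_f(\mathbf X)|^2}{2\beta_0}.$$

Appendix D.1 gives the proof. It examines the first level at which the two chains separate. The curvature assigned to $f$ at that level outweighs all errors made at finer levels.

## 6 EXCESS RISK BOUNDS

As usual, starred risks are infima over all measurable functions.

**Corollary 6.1.** *Suppose a convex $L_0$-Lipschitz surrogate on $\mathbb R^d$ has, for every $\boldsymbol\eta$, a pointwise minimizer of norm at most $R_0$. Suppose it has a non-decreasing excess risk rate $\Gamma$ for a target loss. For $\varepsilon\le L_0R_0/3$, put $N=(d+\log(L_0R_0/\varepsilon))^C$. Then there is a convex surrogate with at most $N$ outputs, $L_0R_0N$-Lipschitz gradients, and pointwise minimizers in the unit ball, whose linked predictions satisfy*
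$$R_{\rm target}-R_{\rm target}^*\le\Gamma\big(\widetilde R-\widetilde R^*+\varepsilon\big)$$
*for every distribution and every measurable score function.*

The proof is in Appendix D.3. We give three applications.

**Crammer–Singer losses.** Consider the additive hinge loss of Anonymous (2027) with abstention cost $c<1/2$. It is 3-Lipschitz, has pointwise minimizers of norm below 2, and has a linear rate (their Proposition 5.2, Lemmas C.6–C.7 and Theorem 6.3). We obtain a smooth convex replacement with the same rate up to $\varepsilon$. The link returns both the predictor and the rejector.

**Abstention with few outputs.** At $c=1/2$, the binary encoded predictions loss has $d=\lceil\log_2K\rceil$, $L_0=1$, $R_0=\sqrt d$ and $\Gamma(t)=t$ (Ramaswamy et al., 2018). Both the number of outputs and the smoothness constant become $\mathrm{polylog}(K/\varepsilon)$.

**Ordinal prediction.** For the absolute loss on any finite label set in $[-1,1]$, both quantities are $\mathrm{polylog}(1/\varepsilon)$. Proposition 3.1 rules this out for the two existing routes.

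## 7 CONCLUSION

We showed that any Lipschitz convex surrogate can be smoothed at a cost polynomial in its dimension and in $\log(1/\varepsilon)$, while keeping its excess risk bounds up to $\varepsilon$. This is an existence theorem. We have not optimized the exponent or shown that the losses and link can be evaluated efficiently. For fixed $\varepsilon$, the guarantee is approximate calibration, and it concerns unrestricted Bayes risks. Efficient evaluation and guarantees for restricted hypothesis classes remain open.

## REFERENCES

Anonymous. Towards calibration for general Crammer–Singer losses in multi-class classification with abstention. Submitted to *ICLR*, 2027.

B. Awerbuch and D. Peleg. Sparse partitions. *FOCS*, 1990.

D. Azagra and C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.*, 2017.

Y. Cao, H. Bao, L. Feng, and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. arXiv:2505.09432, 2025.

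E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.

J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

P. Gopalan, M. Prabhakaran, and P. Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.

A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.

D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

M. Mohri and Y. Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

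M. Opper and C. Archambeau. The variational Gaussian approximation revisited. *Neural Computation*, 2009.

H. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electron. J. Stat.*, 2018.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

## A DETAILED RELATED WORK

Classical smoothing keeps the score space fixed (Nesterov, 2005; Duchi et al., 2012). The closest results on surrogates are the smooth losses with linear rates of Cao et al. (2025) and Mohri & Zhong (2026). Their losses are explicit and their bounds have no additive error, but they do not preserve the low dimension of an arbitrary given surrogate. Khurana et al. (2025) give calibration conditions for differentiable losses and one-dimensional constructions for orderable targets.

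Several tools in our proof are borrowed. The Gaussian variational objective, its stationarity equations, and its convexity in the Cholesky factor appear in Opper & Archambeau (2009) and Challis & Barber (2013). Following the shape of a convex function through decreasing temperatures is familiar from annealing (Kalai & Vempala, 2006). Proposition 4.2 uses standard ball growing (Awerbuch & Peleg, 1990; Linial & Saks, 1993). Obtaining a link from Bayes risks is a minimax argument; Gopalan et al. (2026) give a related comparison through entropies. The new ingredients are the lifted scores and the transfer of curvature between labels.

## B USEFUL PROPOSITIONS

### B.1 Proof of Proposition 3.1

(a) Take at least $(4\varepsilon)^{-d}$ labels in $\mathbb B^d$ with pairwise distances at least $4\varepsilon$. Let $u_y\in\mathbb B^D$ minimize $\tilde f_y$. Apply (1) at $u_y$ to the point masses at $y$ and $y'$. Smoothness gives
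$$4\varepsilon\le|y-y'|\le2\varepsilon+\tfrac\beta2|u_y-u_{y'}|^2.$$
The points $u_y$ are therefore $2\sqrt{\varepsilon/\beta}$-separated. Comparing volumes gives $(4\varepsilon)^{-d}\le(1+\sqrt{\beta/\varepsilon})^D$.

(b) Choose $z\in\mathbb R^{D+2}$ with $\sum z_y=0$, $\sum z_ya_y=0$ and $\sum|z_y|=1$. At some gap between adjacent labels, the sum $\zeta$ of the $z_y$ to its left satisfies $|\zeta|\ge1/(2(D+2))$.

Both measures $(|z_y|\pm z_y)/2$ have mass $1/2$. Add the same further mass $1/2$ to each, split between the two extreme labels, so that the resulting distributions put mass $(1\pm\zeta)/2$ to the left of the gap. Their target risks have slopes $\pm\zeta$ on the gap. At any prediction, their target excess risks thus sum to at least $2|\zeta|/(D+1)\ge(D+2)^{-2}$.

The two distributions have identical surrogate excess risks. Applying (1) along a minimizing sequence gives $2\varepsilon\ge(D+2)^{-2}$. □

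### B.2 Proof of Proposition 4.1

We use the function $F$ and the radius $r_0$ of Lemma C.1, and take $r_1\le r_0$ small. Let
$$M_s=\tfrac12(M+M^\top),\qquad N=\big((I+M)(I+M)^\top\big)^{1/2}-I.$$
Then $N=M_s+N_2+O(|M|^3)$, where $N_2=(MM^\top-M_s^2)/2$. Since $M$ is triangular, $|M_s|\ge|M|/\sqrt2$. Hence $|M|/2\le|N|\le2|M|$.

The vectors $(I+M)Z$ and $(I+N)Z$ have the same law, so
$$B=\big[F(a,N)-F(0)-\langle A^\top\gamma,a\rangle-\langle H,N\rangle\big]+\theta\big[\operatorname{tr}N-\log\det(I+N)\big]+\langle H^\circ,N-M_s\rangle.$$
The second bracket is at least $|N|^2/4\ge|M|^2/16$.

The first bracket is nonnegative, so it is at least $\kappa$ times itself for any $\kappa\in(0,1)$. Expand it to second order, bounding the remainder by Lemma C.1(b). The Hessian form $\mathfrak q$ of $F$ at zero is positive semidefinite, so $\mathfrak q(a,N)\ge\frac12\mathfrak q(a,0)-\mathfrak q(0,N)$. Also $\mathfrak q(a,0)=a^\top Ha$. Thus, for a moderate $P\ge1$ independent of $\kappa$ and $r_1$,
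$$B\ge\tfrac\kappa4a^\top Ha+\langle H^\circ,N_2\rangle+\tfrac\theta{16}|M|^2-Pw\big(\kappa|M|^2+r_1|\Delta|^2\big).$$

Take $\kappa=1/(32P(d+1))$ and $r_1\le\kappa/(8P(d+1))$. Substitute $H=\theta I+H^\circ$ and $w=(d+1)\theta+\operatorname{tr}H^\circ$. The terms without $H^\circ$ sum to at least $\kappa\theta|\Delta|^2/8$. The claim follows with $\sigma=\kappa/16$ and
$$2\Xi(\Delta)=\tfrac\kappa4aa^\top+N_2-P\big(\kappa|M|^2+r_1|\Delta|^2\big)I.\qquad\square$$

### B.3 Proof of Proposition 4.2

On $\mathcal K$ we have $|\Delta|\le3|X-X'|/\theta_*$. Hence $\mathcal K$ has an $r$-net of size $N$ with $\log N=O(d^2\log(d/(r\theta_*)))$.

We partition the net in rounds, with one color per round. Around an available point, take the least $i\ge0$ such that the ball of radius $10r(i+1)$ contains at most twice as many available points as the ball of radius $10ri$. Then $i\le\log_2N$. Make the available points of the inner ball a cluster, postpone those of the shell to the next round, and repeat.

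Clusters from one round are more than $10r$ apart. Each round clusters at least half of the remaining points, so there are at most $1+\log_2N$ colors.

Let $Q$ be the closed $4r$-neighborhood of a cluster. Define $\alpha_Q$ by normalizing the functions $(2r-\operatorname{dist}(X,\text{cluster}))_+$. These functions are 1-Lipschitz, their sum is at least $r$ on $\mathcal K$, and at most one per color is nonzero at any point. All claims follow once $20r\log_2N+8r\le r_1/2$, which holds for a moderate $r$. □

### B.4 Proof of Proposition 4.3

Let $X$ minimize $G_\theta$, where $\theta\ge\theta_*$. Stationarity gives $\gamma=0$ and $\langle H^\circ,M\rangle=0$ for every lower triangular $M$. Since $H^\circ$ is symmetric, it vanishes.

From $\theta I=H\succeq\theta A^\top A$ we get $\|A\|\le1$. From $\theta A^{-\top}=\mathbb E[\nabla f_0(Y_X)Z^\top]+\theta A$ we get $\|A^{-1}\|\le1+2/\theta$. The minorant $\tau$ of Lemma C.1 is now constant. Evaluating $\tau\le f_\theta$ at a minimizer of $f_0$ in $\mathbb B^d$ gives
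$$\mathbb Ef_0(Y_X)-\min f_0+\tfrac\theta2\mathbb E|Y_X|^2\le\theta(d+\tfrac12).\tag{4}$$
Thus $X\in\mathcal K$. Proposition 4.1 and convexity now yield, for every $X'$,
$$G_\theta(X')-G_\theta(X)\ge2\sigma\theta\min\{|\Delta|,r_1\}^2.\tag{5}$$

Let $X'$ minimize $G_{\theta'}$, and suppose $|\Delta|>2r_1$. Put $\lambda=r_1/|\Delta|<1/2$. Since $M_{ii}>-1$, we have $-\log\det(I+\lambda M)\le2\lambda d$. Apply (5) at $(1-\lambda)X+\lambda X'$, and bound its left side by convexity and by (4) for $X'$. This gives
$$2\sigma\theta r_1^2\le\lambda(\theta+\theta')(d+\tfrac12)+2\lambda\theta d.$$
Hence $|\Delta|\lesssim1+\theta'/\theta$.

If $\theta'=(1+t)\theta$, the optimality of $X'$ gives $G_\theta(X')-G_\theta(X)\le t\theta\,\Omega(X)\lesssim t\theta$. At the first level,
$$G_{\theta_1}(I)-G_{\theta_1}(X_1)\le\mathbb Ef_0(Z)-\min f_0\lesssim1\le t\theta_1.$$
By (5), a small moderate $t$ makes every step at most $r/2$. This also extends the last bound of (2) to level zero. Finally, $n=O(t^{-1}\log(1/(t\theta_*)))$. □

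## C USEFUL LEMMAS

The first lemma controls a loss near one Gaussian. Define
$$\tau(v)=\mathbb Ef_\theta(Y_X)-\operatorname{tr}H+\langle\gamma,v-\mu\rangle,\qquad e(X')=\mathbb E(f_\theta-\tau)(Y_{X'}).$$

**Lemma C.1.** *There is a moderate $r_0$ such that the following hold for $f\in\mathcal F$, $X\in\mathcal K$ and $\theta\ge\theta_*$.*

*(a) We have $\tau\le f_\theta$, $e(X)=\operatorname{tr}H$ and $w\lesssim1+\theta$.*

*(b) For arbitrary square $M$, the function $F(a,M)=\mathbb Ef_\theta(\mu+Aa+A(I+M)Z)$ is convex. Its second and third derivatives are $\lesssim w$ on $|(a,M)|\le r_0$. The statistics at $(\theta,X')$ with $|\Delta|\le r_0$ satisfy*
$$|A^\top(\gamma'-\gamma)|+|H'-H|\lesssim w|\Delta|.$$

*(c) For $X'\in\mathcal K$ and $\theta_*\le\theta'\le\theta$, the statistic $w'$ at $(\theta',X')$ satisfies $w'\lesssim e(X')+\theta$.*

*Proof.* (a) The function $\tau$ is the average of the tangent planes of $f_\theta$ at $Y_X$, and $\operatorname{tr}H\le2\sqrt d+\theta d$. This proves (a). Jensen's inequality and the Lipschitz bound also give
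$$0\le(f_\theta-\tau)(v)\le\operatorname{tr}H+4|v-\mu|+\tfrac\theta2|v-\mu|^2\le C(1+\theta)(d+|v|^2).\tag{6}$$

(b) Convexity is inherited from $f_\theta$. Let $p_\Delta$ be the density of $a+(I+M)Z$. Up to an affine function, $F$ equals
$$\int(f_\theta-\tau)(\mu+Az)\,p_\Delta(z)\,dz.$$
For $|\Delta|\le1/2$, the first three derivatives of $\log p_\Delta(z)$ in $\Delta$ are $O(d+|z|^2)$. Those of $p_\Delta$ are therefore $O((d+|z|^2)^3p_\Delta)$. Choose $T=O(\sqrt\Lambda)$ so that
$$\int_{|z|>T}(d+|z|^2)^4p_\Delta(z)\,dz\le\theta_*\quad\text{for all }|\Delta|\le1/2.$$
By (6), the region $|z|>T$ contributes $O((1+\theta)\theta_*)=O(\theta)$ to each derivative. On $|z|\le T$, we have $p_\Delta\le3p_0$ when $|\Delta|\le r_0=1/(C\Lambda)$. That region contributes $\lesssim e(X)=\operatorname{tr}H$.

The last claim follows from $A^\top\gamma'=\nabla_aF(\Delta)$ and $H'=(I+M)^\top\nabla_a^2F(\Delta)(I+M)$.

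(c) The trace of $H$ increases with the temperature. At $(\theta,X')$, integration by parts expresses it as $\mathbb E[(|Z|^2-d)(f_\theta-\tau)(Y_{X'})]$. Splitting at $|Z|=T$ bounds this by $T^2e(X')+O(\theta)$. □

The second lemma gives estimates along a chain. Here $\tau_k$ and $e_k$ are taken at $(\theta_k,X_k)$.

**Lemma C.2.** *For every $f\in\mathcal F$ and every chain $\mathbf X$:*

*(a) $|A_k^\top\delta_k|\lesssim w_k$ and $|P_k(\mathbf X)|\lesssim w_k$;*

*(b) $e_h(X_l)\lesssim V_h$ for $1\le h\le l$;*

*(c) if $\operatorname{dist}(X_Q,X_b)\le1$ and $b(k)=b$, the coefficients of $P_k$ in $\Phi_{b,Q}$ are $\lesssim(\theta_b/\theta_k)w_k\le\rho^{-2}w_k$. For such $Q$ and $b\ge1$, we have $|\pi_{b,Q}|\lesssim_\rho V_b$.*

*Proof.* (a) For $k\ge2$, apply Lemma C.1(b) at temperature $\theta_k$ to $X_k$ and $X_{k-1}$. Changing the temperature to $\theta_{k-1}$ adds only $t\theta_k\mu_{k-1}$ to $\gamma$. For $k=1$, use $|\gamma_1|\lesssim\theta_1\le w_1$. The bound on $P_k(\mathbf X)$ then follows from (2).

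(b) For $h<k\le l$, the inequalities $\tau_k\le f_{\theta_k}\le f_{\theta_{k-1}}$ imply
$$\tau_k(\mu_l)-\tau_{k-1}(\mu_l)\le\operatorname{tr}H_{k-1}+\langle\delta_k,\mu_l-\mu_{k-1}\rangle\lesssim w_{k-1}+w_k.$$
Sum over $k$ and use
$$e_h(X_l)=\operatorname{tr}H_l+\tau_l(\mu_l)-\tau_h(\mu_l)+\tfrac12(\theta_h-\theta_l)\mathbb E|Y_{X_l}|^2.$$

(c) Substitute $X_k^{-1}X_l'=(X_k^{-1}X_Q)(X_Q^{-1}X_l')$ in the definitions. Then use (2), part (a), $|H_k^\circ|\lesssim w_k$ and $k-b(k)\le2m$. □

## D PROOFS OF THEOREMS AND COROLLARIES

### D.1 Proof of Theorem 5.1

Let $S$ be the left side of the claimed inequality. Primes denote quantities for $f$ along $\mathbf X'$. Write $\operatorname{dist}_k=\operatorname{dist}(X_k,X_k')$, and let $B_k$ be the Bregman divergence $B(X_k,X_k')$ at temperature $\theta_k$. The polynomials $P_k$, $U_k$ and $\Pi_b$ are those built from $\mathbf X$.

**Step 1: Evaluating the tangent plane.** Put $\chi_b=\sum_{Q\ni X_b'}\alpha_Q(X_b)\in[0,1]$. Expanding the tensor products gives
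$$\langle\xi_f(\mathbf X),u(\mathbf X')\rangle=\sum_b\big(\chi_b\Pi_b(\mathbf X')+\mathrm{err}_b\big).$$
The term $\mathrm{err}_b$ collects pairs of distinct sets of the same color. Proposition 4.2 and Lemma C.2(c) give three facts:

- If $\operatorname{dist}_b\le2r$, then $\chi_b=1$ and $\mathrm{err}_b=0$.
- If $\chi_b>0$, then $|\Delta_b|\le r_1$.
- For every $b\ge1$, we have $|\mathrm{err}_b|\lesssim_\rho\nu V_b$.

The first fact also gives $\langle\xi_f(\mathbf X),u(\mathbf X)\rangle=\sum_kP_k(\mathbf X)$. The second, together with Proposition 4.1 and $\bar s_k\le\sigma\theta_k$, gives
$$B_k-\chi_kU_k(\mathbf X')\ge\tfrac12B_k+\chi_ks_k|\Delta_k|^2.\tag{7}$$

**Step 2: Dropping the fine derivatives.** For $1\le h\le n$, define
$$S_h=\ell_f(\mathbf X')-\ell_f(\mathbf X)-\sum_k\chi_kU_k(\mathbf X')-\sum_{k\le h}P_k(\mathbf X')+\sum_kP_k(\mathbf X).$$
Summation by parts gives
$$\sum_{k\le h}\big(P_k(\mathbf X')-P_k(\mathbf X)\big)=\sum_{l=1}^n\langle\gamma_{\min(l,h)},\mu_l'-\mu_l\rangle+\sum_{k\le h}\langle H_k^\circ,M_k\rangle.$$
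Thus a level $k\le h$ contributes the left side of (7) to $S_h$. A level $l>h$ contributes
$$G_{\theta_l}(X_l')-G_{\theta_l}(X_l)-\langle\gamma_h,\mu_l'-\mu_l\rangle-\chi_lU_l(\mathbf X')+P_l(\mathbf X).$$
On $\mathcal K$ we have $|G_{\theta_l}(X)-\mathbb Ef_{\theta_h}(Y_X)|\lesssim\theta_h$. The first three terms therefore equal $e_h(X_l')-e_h(X_l)$, up to an error $\lesssim\theta_h$. Since $s_l\ge0$, we also have the upper bound $\chi_lU_l(\mathbf X')\lesssim w_l$. Lemma C.2(a,b) now yields
$$S_h\ge\sum_{k\le h}\big(\tfrac12B_k+\chi_ks_k|\Delta_k|^2\big)+\sum_{l>h}e_h(X_l')-\mathbb I_{h<n}\,\Lambda^CV_h.\tag{8}$$

**Step 3: The first separation.** Let $j$ be the first level with $\operatorname{dist}_j>r$. If there is none, set $j=n+1$ and $V_j=V_j'=0$. We claim that, for suitable $\rho$ and $\nu$,
$$\sum_{1\le k<j}V_k\operatorname{dist}_k^2+V_j+V_j'\lesssim_\rho S.\tag{9}$$
If $j=n+1$, then $S=S_n$, and (9) follows from (8).

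Otherwise $j\ge1$, because $X_0=X_0'$. By (2), $r<\operatorname{dist}_j\le2r$. Hence $\chi_b=1$ and $\mathrm{err}_b=0$ for all $b\le j$.

Let $b^*$ be the least multiple of $m$ greater than $j$. Put $h_1=\min(n,b^*+m)$ and $h_2=\min(n,b^*+2m)$. Levels $k\le h_1$ have $b(k)\le j$, and levels $h_1<k\le h_2$ all have $b(k)=b^*$. Consequently, for some $\chi\in[0,1]$,
$$S=(1-\chi)S_{h_1}+\chi S_{h_2}-\sum_{k>h_2}\chi_{b(k)}P_k(\mathbf X')-\sum_{b>j}\mathrm{err}_b.$$
We bound the three possible negative contributions.

- If $h\in\{h_1,h_2\}$ and $h<n$, then $\omega_{jl}\ge1/\rho$ for $l\ge h$. Thus $V_h\lesssim\rho s_j$.
- If $k>h_2$, then $b(k)>j+m$, so $\theta_{b(k)}/\theta_k\le\rho\,\omega_{jk}$. By Lemma C.2(c), the sum over $k>h_2$ has absolute value $\lesssim\rho s_j$.
- The last sum has absolute value $\lesssim_\rho\nu s_j$.

For both values of $h$, the bound (8) contains the term $s_j|\Delta_j|^2\ge s_jr^2/4$. Choose $m$ so that $\rho$ is moderate and small enough, and then choose a small moderate $\nu$. The negative contributions then total at most $s_jr^2/8$. We obtain
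$$S\ge\sum_{1\le k<j}s_k|\Delta_k|^2+\frac{s_jr^2}8+\min_{h\in\{h_1,h_2\}}\Big(\frac12\sum_{l=j}^hB_l+\sum_{l>h}e_h(X_l')\Big).\tag{10}$$

It remains to bound $V_j'$. Fix the minimizing $h$. For $l>h$, Lemma C.1(c) gives $w_l'\lesssim e_h(X_l')+\theta_h$.

For $j\le l\le h$, we have $l-j\le3m$. Factoring $X_l^{-1}X_l'$ through $X_j$ and $X_j'$ and using (2) gives $|M_l|\lesssim\rho^{-3}$. Hence
$$e_l(X_l')=B_l+\operatorname{tr}H_l+\langle H_l^\circ,M_l\rangle+\theta_l\log\det(I+M_l)\lesssim_\rho B_l+w_l.$$
Lemma C.1(c) then gives $w_l'\lesssim_\rho B_l+w_l$. Summing over $l\ge j$ and using (10) proves (9).

**Step 4: Comparing the gradients.** Expand $\xi_f$ into the terms arising from each $P_k$, each $\langle H_b^\circ,\Xi\rangle$, and each summand of $\bar s_b-s_b$. Every term lies in one block $b$ and is linear in $(A_k^\top\delta_k,H_k^\circ)$ for a single level $k\ge b$. Its norm is $\lesssim_\rho w_k$.

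If $k\ge j$, bound the difference of the corresponding terms by the sum of their norms, which is $\lesssim_\rho w_k+w_k'$.

If $k<j$, Lemmas C.1(b) and C.2(a) show that $(A_k^\top\delta_k,H_k^\circ)$ changes by
$$\lesssim w_k\operatorname{dist}_k+w_{k-1}\operatorname{dist}_{k-1},$$
where terms of level zero are omitted. The remaining factors are $\alpha_Q(X_b)$ and polynomials of degree at most two in $X_b^{-1}X_Q$ and $X_k^{-1}X_Q$. For the sets $Q$ that occur, these factors are $\lesssim_\rho1$ and change by $\lesssim_\rho\operatorname{dist}_b+\operatorname{dist}_k$. Since $w_k\le V_i$ for $i\le k$, summing gives
$$|\xi_f(\mathbf X')-\xi_f(\mathbf X)|\lesssim_\rho\sum_{1\le k<j}V_k\operatorname{dist}_k+V_j+V_j'.$$
By Lemma C.1(a), all $V_k$ and $V_k'$ are $\lesssim1$. Squaring and applying (9) gives $|\xi_f(\mathbf X')-\xi_f(\mathbf X)|^2\lesssim_\rho S$. Since $\rho$ is moderate, the theorem follows. □

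### D.2 Proof of Theorem 3.2

We use the following theorem of Azagra & Mudarra (2017); see Taylor et al. (2017) for finite sets. Suppose values $\ell(u)$ and vectors $\xi(u)$ are given on an arbitrary subset of a Hilbert space, and
$$\ell(u')\ge\ell(u)+\langle\xi(u),u'-u\rangle+\frac{|\xi(u')-\xi(u)|^2}{2\beta_0}$$
for all pairs in that subset. Then these are the values and gradients of a convex function on the whole space with $\beta_0$-Lipschitz gradient.

**The losses.** If two chains have the same lifted score, applying Theorem 5.1 in both orders shows that their prescribed data agree. The extension theorem therefore gives, for each $f\in\mathcal F$, a convex $\tilde f$ with $\beta_0$-Lipschitz gradient such that
$$\tilde f(u(\mathbf X))=\ell_f(\mathbf X),\qquad\nabla\tilde f(u(\mathbf X))=\xi_f(\mathbf X)$$
for every chain.

Identify labels with their loss functions, and let $\boldsymbol\eta$ be any finitely supported distribution on $\mathcal F$. Its mean $\bar f$ lies in $\mathcal F$. Since $\xi_f$ is affine in $f$, equation (3) gives
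$$\nabla\widetilde W\big(u(\mathbf X(\bar f));\boldsymbol\eta\big)=\xi_{\bar f}(\mathbf X(\bar f))=0.$$
Thus $u(\mathbf X(\bar f))$ is a global minimizer, and
$$\widetilde W^*(\boldsymbol\eta)=\sum_{k=1}^nW_k^*(\boldsymbol\eta),\qquad W_k^*(\boldsymbol\eta):=\min_X\big\{\mathbb E\bar f_0(Y_X)+\theta_k\Omega(X)\big\}.\tag{11}$$
Each $W_k^*$ is concave, being a minimum of affine functions of $\boldsymbol\eta$. Applying (11) to a point mass shows that $f\ge0$ implies $\tilde f\ge0$.

Let $W^*(\boldsymbol\eta)=\min_{\mathbb B^d}\bar f$, attained at $v^*$. Testing $X=(v^*,\theta_*I)$ gives
$$0\le W_n^*-W^*\le\theta_*\big(2\sqrt d+\tfrac12+d\log(1/\theta_*)\big)\le\varepsilon/2.\tag{12}$$

**The link.** Fix $u$, finitely many distributions $\boldsymbol\eta_i$, and convex weights $\lambda_i$. Put $\bar{\boldsymbol\eta}=\sum_i\lambda_i\boldsymbol\eta_i$. By (11), concavity and (12),
$$\begin{aligned}
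\sum_i\lambda_i\Delta\widetilde W(u;\boldsymbol\eta_i)
&\ge\widetilde W^*(\bar{\boldsymbol\eta})-\sum_i\lambda_i\widetilde W^*(\boldsymbol\eta_i)\\
&\ge W_n^*(\bar{\boldsymbol\eta})-\sum_i\lambda_iW_n^*(\boldsymbol\eta_i)\\
&\ge\min_{v\in\mathbb B^d}\sum_i\lambda_i\Delta W(v;\boldsymbol\eta_i)-\varepsilon/2.
\end{aligned}$$
By the minimax theorem, one $v\in\mathbb B^d$ satisfies $\Delta W(v;\boldsymbol\eta_i)\le\Delta\widetilde W(u;\boldsymbol\eta_i)+\varepsilon/2$ for all $i$. Compactness of $\mathbb B^d$ extends this to all $\boldsymbol\eta$ at once. Therefore
$$\Theta(u,v)=\sup_{\boldsymbol\eta}\big\{\Delta W(v;\boldsymbol\eta)-\Delta\widetilde W(u;\boldsymbol\eta)\big\}$$
has minimum at most $\varepsilon/2$ over $v\in\mathbb B^d$.

The function $\Theta$ is convex in $v$. It is jointly continuous, because the lifted risks have a common smoothness constant and uniformly bounded minimizers. Let $\psi(u)$ be the unique minimizer of $\Theta(u,v)+\varepsilon|v|^2/2$ on $\mathbb B^d$. Then $\psi$ is continuous and $\Theta(u,\psi(u))\le\varepsilon$, which is (1).

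Finally, all lifted scores have norm $\lesssim1$. Rescaling them into $\mathbb B^D$ multiplies $\beta_0$ by a moderate factor. Since $D\lesssim\nu^{-2}$ and $\nu$ is moderate, we have $D,\beta\le\Lambda^C$. □

### D.3 Proof of Corollary 6.1

Let $L_y$ be the given surrogate. Apply Theorem 3.2 to $f_y(v)=L_y(R_0v)/(L_0R_0)$ with accuracy $\varepsilon/(L_0R_0)$, and multiply the lifted losses by $L_0R_0$. Integrating (1) over $\boldsymbol x$ shows that the score $R_0\psi(u(\boldsymbol x))$ has base excess risk at most $\widetilde R-\widetilde R^*+\varepsilon$. Applying the original link and the rate $\Gamma$ completes the proof. □
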